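\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathbf{X}}
\def\bhX{\widehat{\mathbf{X}}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\M{\mathbf{M}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\Z{\mathbf{Z}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}
\def\ve{\mathbf{e}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\vw{\mathbf{w}}
\def\vy{\mathbf{y}}
\def\vz{\mathbf{z}}
\def\tr{\mathrm{tr}}
\def\F{\mathrm{F}}

\title{Supervised Matrix Completion with a Single Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised matrix completion fills in the missing entries of a feature matrix under a trace norm constraint and a label constraint. Huang et al.\ (2018) bounded its reconstruction error by combining a uniform deviation inequality, a moment bound for the spectral norm of a sparse random matrix, and a trace norm inequality for Hadamard products. In this paper, we prove their theorem without any of these tools. The entrywise product of two incoherent unit vectors is small in both $\ell_1$ and $\ell_\infty$, and on such vectors the sampling pattern is controlled by one union bound over $\{-1,0,1\}^{n+d}$. The complete proof takes less than a page and uses only the singular value decomposition and Markov's inequality. It also removes the logarithmic term from the bound, gives explicit constants, and makes the failure probability exponentially small.
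\end{abstract}

\section{Introduction}

Training data often come as an $n\times d$ feature matrix of which only some entries have been measured. When measurements are costly, one would like to know how many are enough to estimate the rest. Huang, Xu, Xie, Sugiyama, Niu and Chen~\cite{huang} studied this question for an estimator that also uses the class labels. Their main theorem says that its mean squared error decays essentially as $m^{-1/2}$ in the number $m$ of randomly observed entries.

Their proof rests on three lemmas. The first bounds the deviation of the empirical loss uniformly over the feasible set. The second, derived from~\cite{davenport}, bounds the moments of the spectral norm of a sparse random sign matrix. The third bounds the trace norm of a Hadamard product. The spectral estimate is the deep ingredient, since it goes back to a theorem of Seginer~\cite{seginer}.

In this paper, we show that no spectral estimate is needed. The spectral norm tests the sampling pattern against all unit vectors. The squared error tests it only against entrywise products of singular vectors, and these have $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $\mu^2$, where $\mu$ is the coherence. After rescaling, an inequality for such vectors needs to be checked only when all coordinates are $-1$, $0$ or $1$. This leaves $3^{n+d}$ sums of independent scalar random variables. The resulting proof invokes no outside theorem beyond textbook facts, and it applies to every classifier and every sampling rate.

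We discuss earlier work in Section~2 and give the theorem with its complete proof in Section~3. Section~4 contains three further observations, none of which the proof depends on, and Section~5 concludes.

\section{Related Work}

Error bounds over a trace norm ball are usually proved by empirical process methods~\cite{srebro,foygel}. The model for the analysis in~\cite{huang} is the work of Davenport et al.~\cite{davenport} on 1-bit matrix completion. There, symmetrization and contraction reduce the problem to the spectral norm of a random matrix, which is then bounded with~\cite{seginer}.

A shorter route comes from deterministic matrix completion. Heiman, Schechtman and Shraibman~\cite{heiman} applied the expansion of the sampling pattern directly to the entrywise square of the error; see also~\cite{harris}. Bhojanapalli and Jain~\cite{bhojanapalli} combined a spectral gap with entrywise products involving incoherent singular vectors. The expansion in Eq.~(\ref{eq:expand}) below is taken from this line of work. Bounding its terms by the spectral norm of the centered sampling pattern would also prove the theorem of~\cite{huang}. However, for $n\times n$ matrices sampled at rate $p$, this requires a spectral bound of order $\sqrt{pn+\log n}$, so the difficulty passes to results such as~\cite{seginer,bandeira}. The matrix Bernstein inequality~\cite{tropp} is not enough, as it loses a factor $\sqrt{\log n}$.

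Union bounds over sign vectors are standard as well. They appear in the analysis of the max-norm~\cite{srebro}, and Gu\'edon and Vershynin~\cite[Lemma~4.1]{guedon} used one to replace the spectral norm by the $\ell_\infty\to\ell_1$ norm in sparse community detection. Here that norm would lose a factor $\mu^2\sqrt{nd}\ge1$, because it ignores the $\ell_1$ norms of the test vectors. Our Lemma~\ref{lem:main} is the version of this standard estimate that keeps track of them. It is also close to the easy ``light couples'' step of the Kahn--Szemer\'edi argument~\cite{fks}, which was brought to matrix completion in~\cite{keshavan}. The harder ``heavy couples'' step has no counterpart in our proof.

Thus both of our ingredients have precedents. What we add is the observation that the $\ell_1$ and $\ell_\infty$ bounds let them fit together with no loss, so that the spectral norm drops out. We are not aware of an earlier proof of the theorem along these lines.

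\section{The Proposed Proof}

Let $\X\in\R^{n\times d}$ be the true feature matrix and $\vy$ the vector of labels, and put $N=n+d$. We write $\|\cdot\|_\tr$ for the trace norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\circ$ for the entrywise product. We first recall the estimator, then state the theorem and derive it from one lemma, and finally prove the lemma.

\subsection{Supervised matrix completion}

The observed set $\Omega$ follows the binomial model: each index $(i,j)$ belongs to $\Omega$ independently with probability $p=m/(nd)$, where $0<m\le nd$. The parameter $m=\E|\Omega|$ is itself written $|\Omega|$ in~\cite{huang}. Section~\ref{sec:count} covers the realized cardinality too.

Fix a classifier $f$ and constants $\beta\ge0$ and $0<r\le\min\{n,d\}$. We assume nothing about $f$. The estimator $\bhX^*$ is any solution of
\begin{equation}\label{eq:opt}
\min_{\bhX\in G}\sum_{(i,j)\in\Omega}(\widehat X_{i,j}-X_{i,j})^2,
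\qquad
G=\Big\{\bhX\in\R^{n\times d}:\ \|\bhX\|_\tr^2\le\beta\sqrt{rnd},\ f(\bhX)=\vy\Big\}.
\end{equation}

\subsection{Theoretical analysis}\label{sec:analysis}

We use the unnormalized coherence of~\cite{huang}.

\begin{definition}
If $\M\ne\mathbf 0$ has compact singular value decomposition (SVD) $\M=\U\mathbf\Sigma\V^\top$, its \emph{coherence} $\mu(\M)$ is the largest Euclidean norm of a row of $\U$ or of $\V$. We set $\mu(\mathbf 0)=0$.
\end{definition}

All we need from this definition is that every entry of $\U$ and $\V$ is at most $\mu(\M)$ in absolute value.

\begin{thm}\label{thm:main}
Let $\X\in G$, let $\mu=\sup_{\bhX\in G}\mu(\bhX)$, and let $\Omega$ follow the binomial model. With probability at least $1-e^{-0.9(n+d)}$, every solution $\bhX^*$ of Eq.~(\ref{eq:opt}) satisfies
\[
\frac1{nd}\|\bhX^*-\X\|_\F^2\le 12\,\mu^2\beta\sqrt{\frac{r(n+d)}{m}}.
\]
\end{thm}

Under the same hypotheses, Theorem~1 of~\cite{huang} gives the bound
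\[
2C_0\,\mu^2\beta\sqrt{\frac{r(n+d)}{m}}\sqrt{1+\frac{(n+d)\log(n+d)}{m}}
\]
with probability at least $1-C/(n+d)$, for unspecified constants $C_0$ and $C$. The last square root is at least $1$, and $e^{-0.9N}\le1/N$. Hence Theorem~\ref{thm:main} implies their statement with $C_0=6$ and $C=1$.

Define the centered sampling pattern $\W\in\R^{n\times d}$ by $W_{i,j}=p-\mathbf 1[(i,j)\in\Omega]$. The following lemma is the only probabilistic step.

\begin{lemma}\label{lem:main}
Fix $0<\lambda\le1$. With probability at least $1-e^{-0.9N}$, all $\va\in[-1,1]^n$ and $\vb\in[-1,1]^d$ satisfy
\begin{equation}\label{eq:lem}
\va^\top\W\vb\le\lambda p\,\|\va\|_1\|\vb\|_1+\frac{2N}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\mu>0$, since otherwise $G=\{\mathbf 0\}$. The matrix $\X$ is feasible with objective value $0$, so $\D=\bhX^*-\X$ vanishes on $\Omega$. Adding the SVDs of $\bhX^*$ and $-\X$ gives
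\[
\D=\sum_k\sigma_k\vu_k\vv_k^\top,\qquad \sigma_k>0,\qquad S:=\sum_k\sigma_k=\|\bhX^*\|_\tr+\|\X\|_\tr,
\]
where the $\vu_k$ and $\vv_k$ are unit vectors with entries in $[-\mu,\mu]$. Put $\lambda=\mu^2\sqrt{2N/p}$. We claim that
\begin{equation}\label{eq:claim}
\|\D\|_\F^2\le2\lambda S^2.
\end{equation}

If $\lambda>1$, this follows from the triangle inequality $\|\D\|_\F\le S$. Otherwise, work on the event of Lemma~\ref{lem:main}. The vectors $\va=\mu^{-2}\,\vu_k\circ\vu_l$ and $\vb=\mu^{-2}\,\vv_k\circ\vv_l$ have entries in $[-1,1]$, and by Cauchy--Schwarz their $\ell_1$ norms are at most $\mu^{-2}$. Since $\D$ vanishes on $\Omega$, Eq.~(\ref{eq:lem}) gives
\begin{equation}\label{eq:expand}
\begin{aligned}
p\|\D\|_\F^2=\sum_{i,j}W_{i,j}D_{i,j}^2
&=\sum_{k,l}\sigma_k\sigma_l\,(\vu_k\circ\vu_l)^\top\W(\vv_k\circ\vv_l)\\
&\le S^2\Big(\lambda p+\frac{2N\mu^4}{\lambda}\Big)=2\lambda pS^2,
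\end{aligned}
\end{equation}
which is the claim. Substituting $S^2\le4\beta\sqrt{rnd}$ and $p=m/(nd)$ into Eq.~(\ref{eq:claim}) yields the theorem with the constant $8\sqrt2<12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
As a function of any one coordinate of $(\va,\vb)$, the left side of Eq.~(\ref{eq:lem}) minus the right side is affine on $[-1,0]$ and on $[0,1]$. We can therefore move the coordinates to $\{-1,0,1\}$ one at a time without decreasing this difference. So it suffices to check the $3^N$ pairs $(\va,\vb)\in\{-1,0,1\}^N$.

For $|t|\le1$, the inequalities $1+x\le e^x$ and $e^{-t}\le1-t+t^2$ give
\[
\E\,e^{tW_{i,j}}=e^{tp}\big(1+p(e^{-t}-1)\big)\le e^{p(e^{-t}-1+t)}\le e^{pt^2}.
\]
Fix one of the $3^N$ pairs and take $t=\lambda a_ib_j$, so that $t^2=\lambda^2|a_i||b_j|$. By independence,
\[
\E\exp\big(\lambda\,\va^\top\W\vb-\lambda^2p\,\|\va\|_1\|\vb\|_1\big)\le1 .
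\]
By Markov's inequality, this pair violates Eq.~(\ref{eq:lem}) with probability at most $e^{-2N}$. The union bound finishes the proof, because $3^Ne^{-2N}\le e^{-0.9N}$.
\end{proof}

\section{Further Observations}

\subsection{Results for inexact solutions}

The proof uses the coherence of only two matrices, and it uses optimality only to make the error vanish on $\Omega$. This leads to a bound that applies to the output of any algorithm, including the penalized one run in~\cite{huang}.

\begin{prop}\label{prop:all}
With probability at least $1-e^{-0.9N}$, all $\A,\B\in\R^{n\times d}$ satisfy
\[
\|\A-\B\|_\F^2\le\frac1p\sum_{(i,j)\in\Omega}(A_{i,j}-B_{i,j})^2
+2\max\{\mu(\A),\mu(\B)\}^2\sqrt{\frac{2N}{p}}\,\big(\|\A\|_\tr+\|\B\|_\tr\big)^2 .
\]
\end{prop}

\begin{proof}
In the proof of Lemma~\ref{lem:main}, use for each pair in $\{-1,0,1\}^N$ the value $\lambda\in(0,1]$ that minimizes the right side of Eq.~(\ref{eq:lem}). This value exists and does not depend on $\Omega$. With the same probability as before, Eq.~(\ref{eq:lem}) then holds for all $\lambda\in(0,1]$ at once, first for these pairs and hence on the whole cube.

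Now repeat the proof of Eq.~(\ref{eq:claim}) with $\D=\A-\B$ and with $\max\{\mu(\A),\mu(\B)\}$ in place of $\mu$. The only change is that the leftmost term of Eq.~(\ref{eq:expand}) becomes $p\|\D\|_\F^2-\sum_{(i,j)\in\Omega}D_{i,j}^2$.
\end{proof}

\subsection{Study on linear classifiers}

Proposition~\ref{prop:all} allows $\mu$ in Theorem~\ref{thm:main} to be replaced by $\max\{\mu(\X),\mu(\bhX^*)\}$. This matters for the linear classifier $f(\Z)=\Z\vw$, because in that case \emph{either $G=\{\X\}$ or $\mu=1$}.

To see this, let $\Z_0$ be the unique solution of $\Z\vw=\vy$ with least Frobenius norm. It equals $\vy\vw^\top/\|\vw\|_2^2$, or $\mathbf 0$ if $\vw=\mathbf 0$. If $G$ has two elements, one of them is some $\Z\ne\Z_0$, and
\[
\|\Z_0\|_\tr=\|\Z_0\|_\F<\|\Z\|_\F\le\|\Z\|_\tr .
\]
Thus $\Z_0$ satisfies the trace norm constraint strictly. A nonzero row $\vz^\top$ of $\Z-\Z_0$ is orthogonal to $\vw$, so $\Z_0+\epsilon\,\ve_1\vz^\top\in G$ for small $\epsilon>0$. This matrix maps $\vz$ to $\epsilon\|\vz\|_2^2\,\ve_1$. Its column space therefore contains $\ve_1$, and its coherence is $1$.

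For a linear classifier, then, the bound with the supremum over $G$ says no more than $\|\D\|_\F\le S$. Proposition~\ref{prop:all} remains informative whenever the true and the recovered matrices are sufficiently incoherent.

\subsection{Study on the number of observations}\label{sec:count}

Theorem~\ref{thm:main} also holds with the realized cardinality $|\Omega|\ge1$ in place of $m$, if $12$ is replaced by $24$. Work on the event in the proof of Proposition~\ref{prop:all}, on which the bound of Theorem~\ref{thm:main} holds. Taking $\va=-\mathbf 1$, $\vb=\mathbf 1$ and $\lambda=1$ in Eq.~(\ref{eq:lem}) gives $|\Omega|\le2m+2N$.

If $m\ge N$, then $|\Omega|\le4m$ and we are done. If $m<N$, then $|\Omega|\le4N$. Unless $G=\{\mathbf 0\}$, we have $\mu^2\ge1/\min\{n,d\}\ge1/\sqrt{nd}$, because singular vectors have unit length. Hence
\[
\frac1{nd}\|\D\|_\F^2\le\frac{S^2}{nd}\le4\beta\sqrt{\frac r{nd}}\le4\mu^2\beta\sqrt r\le8\mu^2\beta\sqrt{\frac{rN}{|\Omega|}}.
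\]

\section{Conclusion}

We gave an elementary proof of the reconstruction bound of Huang et al.\ for supervised matrix completion. The squared error is expanded in singular vectors, and every term is bounded on a single event obtained from a scalar union bound. This replaces all three lemmas of the original analysis and gives a stronger theorem. Like the original, our result concerns entries sampled independently at random. Bounding the error when entries are acquired adaptively is a separate question that we have not addressed.

\begin{thebibliography}{99}

\bibitem{bandeira}
A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\emph{Annals of Probability}, 44(4), 2016.

\bibitem{bhojanapalli}
S.~Bhojanapalli and P.~Jain.
Universal matrix completion.
In \emph{ICML}, 2014. arXiv:1402.2324.

\bibitem{davenport}
M.~A. Davenport, Y.~Plan, E.~van den Berg, and M.~Wootters.
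1-bit matrix completion.
\emph{Information and Inference}, 3(3), 2014. arXiv:1209.3672.

\bibitem{foygel}
R.~Foygel and N.~Srebro.
Concentration-based guarantees for low-rank matrix reconstruction.
In \emph{COLT}, 2011. arXiv:1102.3923.

\bibitem{fks}
J.~Friedman, J.~Kahn, and E.~Szemer\'edi.
On the second eigenvalue in random regular graphs.
In \emph{STOC}, 1989.

\bibitem{guedon}
O.~Gu\'edon and R.~Vershynin.
Community detection in sparse networks via Grothendieck's inequality.
\emph{Probability Theory and Related Fields}, 165, 2016. arXiv:1411.4686.

\bibitem{harris}
K.~D. Harris and Y.~Zhu.
Deterministic tensor completion with hypergraph expanders.
arXiv:1910.10692, 2019.

\bibitem{heiman}
E.~Heiman, G.~Schechtman, and A.~Shraibman.
Deterministic algorithms for matrix completion.
\emph{Random Structures \& Algorithms}, 45(2), 2014.

\bibitem{huang}
S.-J. Huang, M.~Xu, M.-K. Xie, M.~Sugiyama, G.~Niu, and S.~Chen.
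Active feature acquisition with supervised matrix completion.
In \emph{KDD}, 2018. arXiv:1802.05380.

\bibitem{keshavan}
R.~H. Keshavan, A.~Montanari, and S.~Oh.
Matrix completion from a few entries.
\emph{IEEE Transactions on Information Theory}, 56(6), 2010. arXiv:0901.3150.

\bibitem{seginer}
Y.~Seginer.
The expected norm of random matrices.
\emph{Combinatorics, Probability and Computing}, 9(2), 2000.

\bibitem{srebro}
N.~Srebro and A.~Shraibman.
Rank, trace-norm and max-norm.
In \emph{COLT}, 2005.

\bibitem{tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4), 2012.

\end{thebibliography}

\end{document}
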